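# Reinforced Min-Sum Message Passing for Vertex-disjoint Shortest Paths: $O(n\log^2 n\log(nw_{max}))$ Iterations for Integer Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai, Guo, Gutin, Zhang and Zhang gave a bound of $O(n^2w_{max})$ iterations for min-sum belief propagation (BP) on the vertex-disjoint shortest $k$-path problem ($k$-VDSP). Here the digraph has $n$ vertices and nonnegative integer weights at most $w_{max}$, and the optimal solution must be unique. We show that their bound is tight for the unmodified algorithm. We then keep their factor graph and update rules, and add one-sided clipping, a tie-breaking bit, and reinforcements and restarts on a fixed schedule. For every $k$ and every feasible instance with such weights, the resulting deterministic algorithm finds an optimal solution in $O(n\log^2n\log(nw_{max}))$ iterations, whether or not the optimum is unique. For nonnegative real weights, its bound on the optimality gap halves every $O(n\log^2 n)$ iterations. Any algorithm that moves information by one arc per iteration needs $\Omega(n)$ iterations in the worst case. The result extends to several sources or sinks and to matroid constraints at the vertices.

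**Key words:** Belief propagation, Message-passing algorithm, Reinforcement, Vertex-disjoint shortest path

## I. Introduction

Belief propagation [18] attacks an optimization problem by letting its variables and constraints exchange local cost estimates. On a tree it is exact. On a graph with cycles one has to prove both that it reaches the right answer and that it does so quickly.

Such proofs exist for several combinatorial problems. Bayati, Shah and Sharma [4] treated bipartite matching, Bayati et al. [3] treated $b$-matching, and Park and Shin [17] gave a criterion covering a class of linear programs. Gamarnik, Shah and Wei [14] treated minimum cost flow, and also derived a randomized approximation scheme. The exact results in these papers assume a unique optimum, and their worst-case bounds grow at least linearly with the weights. Holldack [16] showed that this growth really occurs for matching, and Brunsch et al. [9] gave a smoothed analysis. In practice BP is often accelerated by *reinforcement*, which biases the weights towards the current estimate [8]. Altarelli et al. [2] used it as a heuristic for disjoint paths.

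The problem $k$-VDSP asks for $k$ internally vertex-disjoint $s$–$t$ paths of least total weight. Suurballe [21] solved it in polynomial time, and Bertsekas and Castañón [6] gave an auction algorithm. Dai et al. [10] studied min-sum BP for it. For nonnegative integer weights and a unique optimum, they obtained the bound $O(n^2w_{max})$. (The NP-hardness result quoted in [10] concerns a different problem, in which each path has a length bound.)

Faster distributed methods are known outside BP. The synchronous cost scaling method of Goldberg and Tarjan [15] has a bound quadratic in $n$ per scale. For polynomially bounded integer weights, the randomized interior point method of de Vos [11] takes $n^{1/2+o(1)}(\sqrt n+\mathrm{diam}(G))$ rounds, which is $n^{3/2+o(1)}$ when the diameter is linear.

### A. Our Contributions

We give a reinforced min-sum algorithm that solves every feasible instance with nonnegative integer weights in $O(n\log^2n\log(nw_{max}))$ iterations. Compared with [10], the dependence on $n$ drops from quadratic to nearly linear, the dependence on $w_{max}$ drops from linear to logarithmic, and uniqueness is not needed. The nodes share a clock and know $n$, $k$ and $w_{max}$; all other information is local. We also show that the algorithm of [10] can need $\Omega(n^2w_{max})$ iterations, so some modification is necessary, and that no local algorithm can beat $\Omega(n)$ in the worst case. These results concern iterations, not sequential running time.

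Several ingredients come from earlier work. Rising prices and scaling come from [5], [15], and a link between min-sum and auctions was observed in [4]. Searching for longer as fewer defects remain is familiar from matching algorithms [1], [13]. Auctions that maintain one optimal base in each of two matroids appear in [7], [12], [20], and Lemma 4.1(c) parallels [7, Claim 3.1].

The new step is Lemma 4.2. Suppose the weights are reinforced *once* by $\eta$. Then either a disagreement between neighboring nodes soon disappears, or all contested prices rise by $\eta$ in *each* of many iterations. Thus a small distortion of the weights buys a large gain in the dual bound.

## II. Preliminaries

### A. Problem Statement

Let $G$ be a digraph of order $n$ without loops or parallel arcs. Its weights satisfy $0\le w_e\le w_{max}$, where $w_{max}>0$. As in [10], no arc enters $s$ or leaves $t$. The other vertices are called *inner*.

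Let $E_i$ be the set of arcs at $i$, and define the allowed local assignments $Z_i\subseteq\{0,1\}^{E_i}$ as follows. At $s$ and at $t$, exactly $k$ arcs have value 1. At an inner vertex, either no arc has value 1, or exactly one in-arc and one out-arc do. A vector $x\in\{0,1\}^{E(G)}$ is *feasible* if its restriction to each $E_i$ lies in $Z_i$. We assume that a feasible vector exists, and put
$$\mathrm{OPT}=\min\{w\cdot x: x\text{ feasible}\}.$$
A feasible vector consists of $k$ internally disjoint $s$–$t$ paths and possibly some cycles, which can be discarded. So this problem is $k$-VDSP.

To keep messages finite, we use the following **degree convention**: each inner vertex has an in-arc and an out-arc, and $s$ and $t$ have degree greater than $k$. This loses no generality. Supply each missing arc by joining the vertex to a new directed triangle, and give all new arcs weight $w_{max}$. No feasible vector uses a joining arc, so its restriction to the old arcs is feasible and no heavier. The order grows by a factor of at most 7.

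Let $N=2^L$ be the least power of two greater than $n-2+k$. Since $k<n$, we have $N<4n$. If every vertex picks an allowed assignment, fewer than $N$ arcs get value 1 from their heads. In particular, a feasible vector has fewer than $N$ ones.

For $\pi,w\in\mathbb R^{E(G)}$, define the dual bound
$$\Lambda(\pi,w)=\sum_{i\in V(G)}\ \min_{z\in Z_i}\Big\{\sum_{e\text{ enters }i}(\pi_e+w_e)z_e-\sum_{e\text{ leaves }i}\pi_ez_e\Big\}.$$
Substituting a feasible $x$, and using the count above, we get
$$\Lambda(\pi,w)\le w\cdot x,\qquad |\Lambda(\pi,w)-\Lambda(\pi,w')|\le N\|w-w'\|_\infty. \tag{1}$$

### B. Minimum bases

Consider a matroid without loops or coloops, with real weights $a$ on its elements. Write $a(B)=\sum_{h\in B}a(h)$. For a base $B$ and $h\in B$, the *fundamental cocircuit* $D(h,B)$ consists of $h$ and all $y\notin B$ for which $B-h+y$ is a base. We use the following standard facts [19, Chapters 39–40].

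- **(M1)** A base $B$ has minimum weight if and only if each $h\in B$ is a cheapest element of $D(h,B)$. It is the greedy base for a total order if and only if each $h\in B$ comes first in $D(h,B)$. The greedy base contains the first element of every cocircuit.
- **(M2)** A circuit and a cocircuit never share exactly one element.
- **(M3)** Let $B$ be minimum and $h\in B$. Define the *threshold* $\theta(h)=\min\{a(y):y\in D(h,B)-h\}$. Then the least weight of a base avoiding $h$ is $a(B)-a(h)+\theta(h)$. This follows from symmetric base exchange.

**Lemma 2.1:** Let $B$ be a minimum base, $D$ a cocircuit and $h\in D$. Let $Y$ be the set of cheapest elements of $D-h$, and let $\alpha$ be their weight.

(i) If $h\in B$, then $\theta(h)\ge\alpha$.

(ii) If $Y\cap B=\emptyset$, then $h\in B$ and $\theta(h)=\alpha$.

*Proof:* For $y\notin B$, all elements of the circuit in $B+y$ have weight at most $a(y)$, by (M1).

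For (i), take $y$ attaining $\theta(h)$. Its circuit contains $h$, so by (M2) it also contains an element of $D-h$. Hence $\alpha\le a(y)$.

For (ii), take $y\in Y$. By (M2), its circuit contains an element of $D\cap B$, and this element has weight at most $\alpha$. As $Y\cap B=\emptyset$, it must be $h$. Thus $h\in B$ and $y\in D(h,B)$, so $\theta(h)\le\alpha$. Now apply (i). ■

## III. Reinforced Min-Sum BP Algorithm for $k$-VDSP

### A. Factor graph, claims and prices

The factor graph of [10] has a node for every arc and every vertex of $G$. Its edge set $H$ consists of the *half-arcs*: an arc $e=ij$ has a tail half $(e,i)$ and a head half $(e,j)$.

We represent a message $m$ by the number $\mu=m(1)-m(0)$. With working weights $\tilde w$, the update rules (6)–(7) of [10] become
$$\mu_{e\to j}=\tilde w_e+\mu_{i\to e},\qquad \mu_{e\to i}=\tilde w_e+\mu_{j\to e}\qquad(e=ij), \tag{2}$$
$$\mu_{v\to e}=\min_{z\in Z_v,\,z_e=1}\ \sum_{e'\in E_v-e}\mu_{e'\to v}z_{e'}\ -\min_{z\in Z_v,\,z_e=0}\ \sum_{e'\in E_v-e}\mu_{e'\to v}z_{e'}. \tag{3}$$

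We encode the decision of a node by the half-arcs it *claims*.

- An arc claims its tail half if it takes value 1, and its head half if it takes value 0.
- A vertex $v$ with assignment $z$ claims $(e,v)$ for each in-arc with $z_e=1$ and each out-arc with $z_e=0$.

Thus $e$ and $v$ agree on the value of $e$ exactly when $(e,v)$ is claimed once.

At each node, the possible claimed sets are the bases of a matroid. For an arc it is uniform of rank 1. For $t$ it is uniform of rank $k$, and for $s$ it is uniform of rank $|E_s|-k$. For an inner vertex of out-degree $d$, the bases are the $d$-sets containing at most one head half; this is a truncated partition matroid. By the degree convention, there are no loops or coloops.

Let $M_A$ and $M_V$ be the direct sums of these matroids over the arcs and over the vertices. We call them the two *sides*. A feasible vector gives complementary bases, so their ranks sum to $|H|$.

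On the arc side, define the *cost* $c$ to be $\tilde w_e$ on the tail half of $e$ and 0 on its head half. On the vertex side, $c=0$. The *price* of a message is $\mu$ if it travels in the direction of its arc, and $-\mu$ otherwise.

Suppose a node receives prices $P$, and put $a=c+P$. Up to an additive constant, $a(B)$ is its min-sum belief for the decision $B$. Substitution shows that (2) and (3) both send along $h$ the price
$$\beta(h)=P(h)+\min_{B\not\ni h}a(B)-\min_{B\ni h}a(B). \tag{4}$$
The minima may be taken over the bases of the node or, equivalently, of its whole side.

### B. Algorithm

Each arc $e=ij$ stores a number $\pi_e$, which defines the *floors*
$$\underline p(e,i)=\pi_e,\qquad \underline p(e,j)=\pi_e+w_e.$$
In a *step*, all nodes of one side do the following.

1. **Choose.** Sort the incident half-arcs by increasing $c+P$, and claim the greedy base. Among equal values, put first the half-arcs that the node claimed in its last step and the neighbor did not claim in reply. Put last those that both claimed. Break remaining ties by a fixed local order. For an arc $e$, this choice is the estimate $\hat x_e$.
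2. **Reinforce.** In an arc step with reinforcement $\eta$, subtract $\eta$ from $\tilde w_e$ if $\hat x_e=1$, and add $\eta$ if $\hat x_e=0$.
3. **Send.** Compute the messages by (2) or (3), and raise any price below its floor to that floor. Attach one bit saying whether the half-arc is claimed.

An *iteration* is an arc step followed by a vertex step.

**Algorithm 1** Reinforced min-sum BP with $R$ stages

1. Set $\pi=0$.
2. For $r=1,\dots,R$, run the following *stage*.
   - (a) Set $\varepsilon=2^{-r-1}w_{max}$ and $\tilde w=w$. Compute the floors from $\pi$ and erase all claims. Each arc takes value 0 and sends the floor prices. Perform a vertex step.
   - (b) For $l=L-1,\dots,0$, run *block* $l$, which consists of $2^{l+1}$ *phases*. Each phase has $2g_l+1$ iterations. Its first arc step has reinforcement $\eta_l$, and its other steps have none, where
   $$g_l=12L\,2^{L-l},\qquad \eta_l=\frac{\varepsilon}{L\,2^{l+1}}.$$
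   - (c) For each $e=ij$, set $\pi_e=\max\{-\mu_{e\to i},\ \mu_{e\to j}-\tilde w_e\}$, using the last messages sent.
3. Return $\hat x$.

### C. Results

**Theorem 3.1:** Consider a feasible instance of $k$-VDSP with real weights in $[0,w_{max}]$, under the degree convention. Each stage of Algorithm 1 takes fewer than $50NL^2=O(n\log^2n)$ iterations. At the end of stage $r$, the estimate $\hat x$ is feasible and
$$w\cdot\hat x-\mathrm{OPT}\ \le\ w\cdot\hat x-\Lambda(\pi,w)\ \le\ 2^{-r}Nw_{max}.$$

**Corollary 3.2:** Under the same assumptions:

(i) If the weights and $w_{max}$ are integers, an optimal solution is found in $O(n\log^2n\log(nw_{max}))$ iterations, with messages of $O(\log(nw_{max}))$ bits.

(ii) If $0<\delta\le w_{max}$, a feasible solution of weight less than $\mathrm{OPT}+\delta$ is found in $O(n\log^2n\log(nw_{max}/\delta))$ iterations.

In both cases, further iterations without reinforcement or restart leave the estimate unchanged.

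Theorem 3.1 of [10] has a bound linear in $1/o(x^*)$, where $o(x^*)$ is the least weight of a cycle in the residual network of the optimum $x^*$. That network ignores vertex capacities, so $o(x^*)$ need not be positive. When it is positive, every other feasible vector has weight at least $\mathrm{OPT}+o(x^*)$, because it differs from $x^*$ by residual cycles. Part (ii) then finds $x^*$ with only logarithmic dependence on $1/o(x^*)$.

**Proposition 3.3:** Let $k\ge1$, $W\ge2$ and $\ell\ge3$ be integers, with $\ell$ odd. There are two instances of order $n=2\ell+k+1$, each with positive integer weights, $w_{max}=W$ and a unique optimum, such that:

(i) the algorithm of [10] is wrong on each of them at some iteration later than $\ell(\ell W-3)$;

(ii) any algorithm that moves information by one arc per iteration needs at least $(\ell-1)/2$ iterations to be correct on both.

For $k\le n/2$, these lower bounds are $\Omega(n^2w_{max})$ and $\Omega(n)$.

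## IV. Proof of Correctness and Convergence

Fix a stage and number its steps $q=0,1,\dots$, where step 0 is the initialization of the arcs. Even steps belong to the arcs and odd steps to the vertices. Let $B_q$ be the base claimed in step $q$, and $P_q$ the prices sent. Let $c_q$ be the cost vector of that side after any reinforcement. Put $B_{-1}=\emptyset$ and $c_{-1}=0$.

The tie rule of step $q$ orders the half-arcs as
$$B_{q-2}\setminus B_{q-1},\quad\text{then }H\setminus B_{q-2},\quad\text{then }B_{q-2}\cap B_{q-1}.$$

Define $p_0=\underline p$. For $q\ge1$, let $p_q=P_q$ on $B_q$ and $p_q=p_{q-1}$ elsewhere, and put
$$X_q=B_q\cap B_{q-1},\qquad F_q=H\setminus(B_q\cup B_{q-1}).$$
These are the *contested* and the *free* half-arcs. Since the ranks sum to $|H|$, we have $|X_q|=|F_q|$.

The first lemma shows that the clipped messages behave like an ascending auction.

**Lemma 4.1:** For every $q\ge1$:

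(a) $B_q$ is the greedy base for $c_q+p_{q-1}$ under the tie rule, and it contains $B_{q-2}\setminus B_{q-1}$.

(b) For $h\in B_q$, the number $c_q(h)+p_q(h)$ is the threshold of $h$ for $c_q+p_{q-1}$. Hence $p_q\ge p_{q-1}$, and $B_q$ is minimum for $c_q+p_q$. If step $q$ has reinforcement $\eta$, then $p_q\ge p_{q-1}+\eta$ on $B_q$.

(c) $F_q\subseteq F_{q-1}$ if $q\ge2$, and $p_q=\underline p$ on $F_q$.

(d) $P_q\le p_q$, with equality outside $B_{q-1}\setminus B_q$.

*Proof:* We use induction on $q$. Initially $P_0=p_0$. Also, $B_0$ is minimum for $c_0+p_0$, because the two halves of each arc have equal weight.

Let $K=B_{q-2}\setminus B_{q-1}$, and let $B$ be the greedy base for $c_{q-2}+p_{q-1}$ under the tie rule of step $q$. Take $h\in K$. It is cheapest in $D(h,B_{q-2})$ for $c_{q-2}+p_{q-2}$. Passing to $p_{q-1}$ leaves its price unchanged and lowers no other price, and ties favor $h$. So $h$ comes first in this cocircuit, and $h\in B$ by (M1). Thus $K\subseteq B$.

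By induction, $P_{q-1}$ arises from $p_{q-1}$ by lowering entries in $K$. By (M1), $B$ remains greedy after this change, so $B=B_q$. Reinforcement makes the claimed half of each arc cheaper by $\eta$ relative to its other half. Hence $B_q$ is greedy for both $c_q+p_{q-1}$ and $c_q+P_{q-1}$. This proves (a).

These two weight vectors agree outside $B_q$, so they give the same thresholds $\theta$. For $h\in B_q$, (4) and (M3) give
$$\beta(h)=\theta(h)-c_q(h)\ge p_{q-1}(h)\ge\underline p(h).$$
So this price is not clipped. With reinforcement, the first inequality has slack at least $\eta$. Raising the elements of $B_q$ to their thresholds keeps $B_q$ minimum, by (M1). This proves (b).

The inclusion in (c) follows from $K\subseteq B_q$. A free half-arc has therefore never been claimed, and it keeps its floor price.

Finally, let $h\notin B_q$. Then (4) gives $\beta(h)\le P_{q-1}(h)\le p_q(h)$, so $\underline p(h)\le P_q(h)\le p_q(h)$. If also $h\notin B_{q-1}$, equality holds by (c). This proves (d). ■

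The next lemma is the core of the proof.

**Lemma 4.2:** Consider a phase with reinforcement $\eta$ and $Q=2g+1$ iterations. Shift the numbering so that its steps are $0,\dots,2Q-1$, and step $-1$ is the preceding vertex step. If $F_0=F_{2Q-1}$, then
$$p_q(h)\ge p_{q-2}(h)+\eta\qquad\text{for all }q\in\{2,4,\dots,2g\}\text{ and }h\in X_{q+1}.$$

*Proof:* By Lemma 4.1(c), the free set equals one set $F$ throughout the phase. Its elements are never claimed in the phase, and their prices are constant. Also $c_q=c_{q-2}$ for $1\le q\le 2Q-1$.

Call $h$ *slow at step* $\lambda\ge1$ if
$$h\in B_\lambda\cap B_{\lambda-2}\quad\text{and}\quad p_\lambda(h)<p_{\lambda-2}(h)+\eta.$$
A *hit of date $\lambda$* occurs at step $q$ if $q>\lambda$, the difference $q-\lambda$ is odd, and $B_q$ contains a half-arc that was slow at step $\lambda$. In other words, a slow half-arc is later claimed by the opposite side.

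We show that there is no hit at steps $1,\dots,Q$. Suppose instead that the first hit occurs at step $\tau\le Q$.

For each $h$ that is slow at a step $\lambda<\tau$, put $D=D(h,B_{\lambda-2})$. Let $Y$ be the set of cheapest elements of $D-h$ for $c_\lambda+p_{\lambda-1}$, and let $\alpha$ be their weight. These objects depend on the pair $(h,\lambda)$.

**Claim 1.** Each $y\in Y$ lies in $F$ or is slow at step $\lambda-1\ge1$. Moreover, $c_\lambda(h)+p_\lambda(h)=\alpha$.

Apply in turn Lemma 2.1(i) with Lemma 4.1(b), the slowness of $h$, and the minimality of $B_{\lambda-2}$. This gives
$$c_\lambda(y)+p_{\lambda-1}(y)\le c_\lambda(h)+p_\lambda(h)<c_\lambda(h)+p_{\lambda-2}(h)+\eta\le c_\lambda(y)+p_{\lambda-2}(y)+\eta.$$
Hence $p_{\lambda-1}(y)<p_{\lambda-2}(y)+\eta$.

Suppose $y\notin F$. Since $y\notin B_{\lambda-2}$, we have $y\in B_{\lambda-1}$. The reinforced step 0 raises every price on $B_0$ by at least $\eta$, so $\lambda\ge2$. Now $y\notin F_{\lambda-2}$ gives $y\in B_{\lambda-3}$, and $y\notin B_{\lambda-2}$ gives $p_{\lambda-2}(y)=p_{\lambda-3}(y)$. So $y$ is slow at step $\lambda-1$.

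There is no hit at step $\lambda$, so $Y\cap B_\lambda=\emptyset$. Lemma 2.1(ii) now gives the stated equality.

**Claim 2.** Let $h$ be slow at step $\lambda<\tau$, and let $\lambda\le q\le2Q-1$. Suppose no hit of date at most $\lambda$ occurs up to and including step $q$. Then $p_q(h)=p_\lambda(h)$, and $h\in B_q$ if $q-\lambda$ is even.

We use induction on $q$, for all pairs $(h,\lambda)$ at once. The case $q=\lambda$ is clear. If $q-\lambda$ is odd, then $h\notin B_q$, so its price does not change in step $q$.

Let $q-\lambda$ be even and positive. By Claim 1 and induction, each $y\in Y$ has $p_{q-1}(y)=p_{\lambda-1}(y)$. Also $y\notin B_q$, since $y$ is free or would give a hit of date $\lambda-1$. No price has fallen, so for $c_q+p_{q-1}$ the cheapest elements of $D-h$ are still exactly $Y$, with weight $\alpha$. Lemma 2.1(ii) gives $h\in B_q$ and $c_q(h)+p_q(h)=\alpha$. This proves Claim 2.

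For $q\ge\tau$, let $\lambda_q$ be the least date of a hit occurring up to and including step $q$. Then $1\le\lambda_q\le\tau-1$.

**Claim 3.** $\lambda_{q+1}<\lambda_q$ for $\tau\le q\le2Q-2$.

Put $\lambda=\lambda_q$. No hit of date at most $\lambda$ occurs before step $q$. This holds by definition if $q=\tau$, and by induction on $q$ otherwise. So some $h\in B_q$ gives a hit of date $\lambda$ at step $q$.

By Claim 2 at step $q-1$, we have $h\in B_{q-1}$. Thus $h$ is in the last tie class of step $q+1$.

No hit of date at most $\lambda-1$ occurs up to step $q$. By Claims 1 and 2, each $y\in Y$ therefore satisfies $p_q(y)=p_{\lambda-1}(y)$ and $y\notin B_{q-1}$. Thus $y$ is in the middle tie class.

For the weights $c_{q+1}+p_q$, the elements of $Y$ have weight $\alpha$, the element $h$ has weight at least $\alpha$, and the rest of $D$ is strictly heavier than $\alpha$. So the first element of $D$ lies in $Y$. By (M1) and Lemma 4.1(a), it belongs to $B_{q+1}$. It cannot be in $F$, so it gives a hit of date $\lambda-1$. This proves Claim 3.

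Since $2\tau-1\le2Q-1$, Claim 3 yields $\lambda_{2\tau-1}\le\lambda_\tau-(\tau-1)\le0$, a contradiction. Hence there is no hit up to step $Q$.

Now let $q\in\{2,4,\dots,2g\}$ and $h\in B_q\cap B_{q+1}$. As $q+1\le Q$, the half-arc $h$ is slow neither at step $q$ nor at step $q-1$. If $h\in B_{q-2}$, the required inequality follows at once. Otherwise $h\in B_{q-1}\cap B_{q-3}$, because $h\notin F$, and so
$$p_q(h)\ge p_{q-1}(h)\ge p_{q-3}(h)+\eta=p_{q-2}(h)+\eta.\qquad ■$$

We return to the numbering of the whole stage.

**Lemma 4.3:** Suppose a stage starts with $\mathrm{OPT}-\Lambda(\pi,w)\le4N\varepsilon$. Then it ends with a feasible $\hat x$ and a vector $\pi'$ satisfying $w\cdot\hat x-\Lambda(\pi',w)\le2N\varepsilon$.

*Proof:* For even $q$, let $\tilde w^q$ be the working weights after step $q$. The reinforcements of the stage sum to $\sum_l2^{l+1}\eta_l=\varepsilon$, so $\|\tilde w^q-w\|_\infty\le\varepsilon$.

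For $e=ij$, put $\pi^q_e=p_q(e,i)$. By Lemma 4.1(b), or by initialization if $q=0$, the two halves of $e$ have equal weight for $c_q+p_q$. That is,
$$p_q(e,j)=\pi^q_e+\tilde w^q_e. \tag{5}$$

For bases $B$ of $M_A$ and $B'$ of $M_V$, let
$$f_q(B,B')=(c_q+p_q)(B)+p_q(B')-p_q(H).$$
By (5), the first term is the sum of all head prices, whatever $B$ is. It follows that the minimum of $f_q$ is $\Phi_q:=\Lambda(\pi^q,\tilde w^q)$. By Lemma 4.1(a), this minimum is attained at $(B_q,B_{q+1})$. Therefore
$$\Phi_q=c_q(B_q)+p_q(X_{q+1})-p_q(F_{q+1}). \tag{6}$$

For even $q\ge2$, we have $\Phi_{q-2}\le f_{q-2}(B_q,B_{q+1})$. Prices on $F_{q+1}$ have not changed, so
$$\Phi_q-\Phi_{q-2}\ge(c_q-c_{q-2})(B_q)+\gamma_q,\qquad \gamma_q:=(p_q-p_{q-2})(X_{q+1})\ge0. \tag{7}$$

The first term on the right is zero in a step without reinforcement. With reinforcement $\eta$, it is $-\eta$ times the number of arcs with $\hat x_e=1$. The head half of such an arc lies in $B_0$, so it is never free. It is not in $B_q$, so it lies in $B_{q-1}$. A base of $M_V$ has fewer than $N$ head halves, and hence the term is at least $-N\eta$.

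By assumption, $\Phi_0\ge\mathrm{OPT}-4N\varepsilon$. By (1), $\Phi_q\le\mathrm{OPT}+N\varepsilon$. Summing (7) over the stage gives
$$\sum_q\gamma_q\le6N\varepsilon. \tag{8}$$

Initially $|F_1|=|B_0\cap B_1|<N=2^L$, again by counting head halves. Suppose block $l$ starts with fewer than $2^{l+1}$ free half-arcs but ends with at least $2^l$. Then the free set shrinks in fewer than $2^l$ of its $2^{l+1}$ phases. So Lemma 4.2 applies to more than $2^l$ phases, and in each of them at least $2^l$ half-arcs are contested at every step. This gives
$$\sum_q\gamma_q>2^l\cdot2^l\cdot g_l\eta_l=6N\varepsilon,$$
contrary to (8). By induction, block $l$ ends with fewer than $2^l$ free half-arcs.

Thus, if $T$ is the last arc step, $F_{T+1}=X_{T+1}=\emptyset$. Every vertex agrees with all its arcs, so $\hat x$ is feasible. By Lemma 4.1(d) and (5), line 2(c) of the algorithm sets $\pi'=\pi^T$. By (6), $\Lambda(\pi',\tilde w^T)=\tilde w^T\cdot\hat x$. Replacing $\tilde w^T$ by $w$ changes each side by at most $N\varepsilon$. ■

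**Proof of Theorem 3.1:** In the first stage, $\Lambda(0,w)\ge0$ and $\mathrm{OPT}\le Nw_{max}=4N\varepsilon$, so Lemma 4.3 applies. Since $\varepsilon$ halves between stages, the conclusion for one stage gives the hypothesis for the next. After stage $r$, the bound is $2N\varepsilon=2^{-r}Nw_{max}$. The first inequality of the theorem follows from (1).

Counting line 2(a) as one iteration, a stage has
$$1+\sum_{l=0}^{L-1}2^{l+1}(2g_l+1)=48NL^2+2N-1<50NL^2$$
iterations. ■

**Proof of Corollary 3.2:** For (ii), take $R=\lfloor\log_2(Nw_{max}/\delta)\rfloor+1$. For (i), take $\delta=1$.

In case (i), all prices are nonnegative multiples of $1/(2^{R+1}LN)$. By Lemma 4.1(b), a step raises the largest entry of $p_q$ by at most $\|\tilde w\|_\infty\le2w_{max}$. A restart raises it by at most $w_{max}$. Since $P_q\le p_q$, the bound on message length follows.

Once two consecutive bases are complementary, Lemma 4.1(a) shows that both sides keep their bases. ■

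**Proof of Proposition 3.3:** We use a long cycle, as Holldack [16] does for matching. Take arcs $su$ and $vt$, and two internally disjoint $u$–$v$ paths $C_1,C_2$ with $\ell$ arcs each. Add $k-1$ separate $s$–$t$ paths with two arcs each. Give every arc weight $W$, except that the middle arc $e$ of $C_1$ has weight $W-1$. The unique optimum uses $C_1$. The second instance exchanges the roles of $C_1$ and $C_2$.

(i) The algorithm of [10] starts with zero vertex messages. An internal vertex of $C_1$ or $C_2$ forwards each $\mu$ unchanged. From iteration 2 on, the messages from $su$ and $vt$ force these arcs to have value 1. So $u$ and $v$ forward messages between $C_1$ and $C_2$ with a change of sign.

Let $b$ be even and put $Q=\ell b+(\ell+1)/2$. Unroll the belief of $e$ at iteration $Q$. In each direction it makes $b/2$ full turns around $C_1\cup C_2$ and then runs to an end arc of $C_1$. The vertex updates of iteration 1 that it uses are at internal vertices of $C_1$. The belief for value 1 minus the belief for value 0 is therefore
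$$w(C_1)+b\,\big(w(C_1)-w(C_2)\big)=\ell W-1-b.$$
Choose the even $b\in\{\ell W-3,\ell W-2\}$. Then the difference is positive, so $e$ is wrongly rejected at iteration $Q>\ell(\ell W-3)$.

(ii) The two instances differ only at the two middle arcs, but they require different values on the first arc of $C_1$. That arc is at distance at least $(\ell-1)/2$ from both middle arcs. ■

## V. Extensions

The proof of Theorem 3.1 used the sets $Z_i$ only through the matroid property, the existence of a feasible vector, and the bound on the number of claimed head halves. It therefore proves the following.

**Theorem 5.1:** Let each vertex $i$ have a family $Z_i\subseteq\{0,1\}^{E_i}$ whose claimed sets are the bases of a matroid without loops or coloops. Suppose that a feasible vector exists and that the weights lie in $[0,w_{max}]$. Let $N=2^L\ge2$ satisfy
$$N>\sum_i\ \max_{z\in Z_i}\sum_{e\text{ enters }i}z_e.$$
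Then each stage of Algorithm 1 takes fewer than $50NL^2$ iterations, and stage $r$ ends with a feasible vector of weight at most $\mathrm{OPT}+2^{-r}Nw_{max}$.

### A. Multiple sources or sinks

Consider the three versions in [10, Section V], with $k$ sources, $k$ sinks, or both. No pairing of sources with sinks is prescribed. Delete the arcs entering a source or leaving a sink, since the disjoint paths cannot use them. Supply missing arcs by triangles as before, so that each terminal has more arcs than it must use.

Each terminal then has a uniform matroid without loops or coloops, and $N=O(n)$. So every feasible instance with nonnegative integer weights is solved in $O(n\log^2n\log(nw_{max}))$ iterations.

### B. The assignment problem

Orient $K_{n,n}$, with $n\ge2$, from one class to the other, and require exactly one chosen arc at each vertex. All matroids are uniform, and we can take $N\le2n$. For nonnegative integer weights, Algorithm 1 finds a minimum-weight perfect matching in $O(n\log^2n\log(nw_{max}))$ iterations, with ties allowed. For plain min-sum, the bound of [4] is $O(nw_{max})$ and requires a unique optimum.

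## VI. Conclusions

Plain min-sum can need $\Omega(n^2w_{max})$ iterations for $k$-VDSP. With clipping, tie-breaking, and scheduled reinforcements and restarts, the same update rules solve every feasible instance with nonnegative integer weights in $O(n\log^2n\log(nw_{max}))$ iterations. In the worst case, this is within a factor $O(\log^2n\log(nw_{max}))$ of the best possible for local message passing. We do not know whether these logarithmic factors can be removed.
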